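# Sharp Purity Thresholds for Cluster Aggregation in Active Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Many active clustering methods repair an over-clustering by aggregating clusters that an oracle assigns to the same class. Deng et al. (2024) proved that aggregating two such clusters does not lower the normalized mutual information (NMI) if their purities $t_1,t_2$ are at least $0.7$ and the current NMI is at least $2(1.0586-\min\{t_1,t_2\})$. We determine the exact NMI threshold for any number of clusters with any sizes and purities. We then remove the hypothesis on the NMI by aggregating all clusters with a common dominant class at once. For $K\ge3$ classes of equal size, this step is safe for every clustering with purities at least $t$ if and only if $t\ge t_K$, where $t_K$ is explicit and tends to $2/3$. Above this threshold, the result is within $O(1/\log K)$ of the best possible aggregation, and this order is optimal. For unequal classes we give an entropy condition that is sharp up to an additive constant. These results yield a query algorithm that, with high probability, does not lower the NMI of any initial clustering.

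## 1. Introduction

Active clustering improves a clustering by asking an oracle whether two samples belong to the same class. When there are many classes, a common strategy is to start from many small clusters and spend the queries on deciding which to aggregate (Van Craenendonck et al., 2017; Deng et al., 2024). The small clusters usually contain outliers, so even two clusters dominated by the same class may be better left apart.

Deng et al. (2024) based their A3S method on a guarantee for this step, which to our knowledge is the strongest available for impure clusters. Let two clusters have a common dominant class and purities $t_1,t_2$. Let $n_1$ and $n_2$ be the NMI before and after aggregating them. Their theorem states that

$$
\min\{t_1,t_2\}\ge0.7\ \text{ and }\ n_1\ge2\,(1.0586-\min\{t_1,t_2\})\quad\Longrightarrow\quad n_2\ge n_1. \tag{1}
$$

This leaves three questions. What are the right constants? Can the hypothesis on $n_1$, which is unknown to the algorithm and is small under heavy over-clustering, be removed? And how does aggregating by dominant class compare with the best possible aggregation?

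We answer all three.

- **Exact threshold.** We find the optimal NMI threshold for any number of clusters with given size ratios and purities (Theorem 2.4). In particular, (1) holds without the floor $0.7$ and with $1$ in place of $1.0586$, and the constant $1$ is optimal.

- **A guarantee without the NMI hypothesis.** For aggregation of two clusters, the hypothesis cannot be dropped at any purity below $1$ (Proposition 2.5). It can be dropped if all clusters are sufficiently pure and are aggregated at once (Theorem 2.7). For equal class sizes, we determine the critical purity and the worst-case loss below it (Theorem 2.8).

- **Near-optimality and an algorithm.** Under the same condition, aggregating by dominant class is nearly optimal among all aggregations. Combined with a randomized purity test, this gives a guarantee for arbitrary initial clusterings (Theorem 2.9).

## 2. Methodology

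### 2.1 Notation and Definition

There are $N$ samples, and the ground truth $C=\{c_1,\dots,c_K\}$ has $K\ge2$ nonempty classes. The classes are *balanced* if they have equal size. We identify a clustering $\Omega=\{w_1,\dots,w_k\}$ with the random variable giving the cluster of a uniformly random sample. Logarithms are natural. We write $\mathbb H$ for entropy, $\mathbb I$ for mutual information, and $h$ for the binary entropy function.

**Definition 2.1 (NMI).** Put $S(\Omega)=\mathbb H(\Omega)+\mathbb H(C)$. The NMI of $\Omega$ is $n(\Omega)=2\,\mathbb I(\Omega;C)/S(\Omega)\in[0,1]$.

**Definition 2.2 (Purity).** The *dominant class* of $w_i$ is a class $c_j$ maximizing $|w_i\cap c_j|$, with ties broken arbitrarily. The *purity* $t_i$ is the fraction of $w_i$ in that class, and the other samples of $w_i$ are *outliers*. We call $\Omega$ *$t$-pure* if every $t_i\ge t$. Its *outlier rate* is $\bar\varepsilon=\sum_i(1-t_i)|w_i|/N$.

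**Definition 2.3 (Aggregation).** An *aggregation* of $\Omega$ divides its clusters into groups and replaces each group by its union. It is *consistent* if the clusters in each group have the same dominant class. The *full aggregation* $\Omega^\dagger$ is the consistent aggregation with one group for each class that dominates some cluster.

Given a purity level $t$, we always write

$$
\varepsilon=1-t,\qquad F_K(t)=h(t)+\varepsilon\log(K-1).
$$

For $a_1,\dots,a_r\ge0$, we define

$$
\Phi(a_1,\dots,a_r)=\sum_{i:\,a_i>0}a_i\log\frac{a_1+\dots+a_r}{a_i}.
$$

### 2.2 Theoretical Analysis

We begin with the exact form of (1). All proofs are in Appendix A.

**Theorem 2.4 (Exact Threshold for Cluster Aggregation).** *Let $\Omega^\star\ne\Omega$ be a consistent aggregation of $\Omega$. Let $\mathcal G$ be its set of groups with at least two clusters, and let $t_{\min}$ be the least purity in these groups. Put $n_1=n(\Omega)$, $n_2=n(\Omega^\star)$, $\Delta h=\mathbb H(\Omega)-\mathbb H(\Omega^\star)>0$, and*

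$$
\theta=1-\frac{\sum_{G\in\mathcal G}\Phi\big((t_i|w_i|)_{i\in G}\big)}{\sum_{G\in\mathcal G}\Phi\big((|w_i|)_{i\in G}\big)}.
$$

*(i) We have $\theta\le1-t_{\min}$ and*

$$
n_2-n_1\ge\frac{(n_1-2\theta)\,\Delta h}{S(\Omega^\star)},\qquad n_2-n_1\ge\frac{(n_2-2\theta)\,\Delta h}{S(\Omega)}. \tag{2}
$$

*Hence $n_2\ge n_1$ whenever $\max\{n_1,n_2\}\ge2\theta$.*

*(ii) Prescribe the groups in $\mathcal G$, together with rational size ratios and purities for their clusters. Among instances with these data and with equality in (2), the values of $n_1$ are dense in $[0,1]$. Hence no threshold on $n_1$ below $\min\{2\theta,1\}$ guarantees $n_2\ge n_1$.*

*(iii) For two clusters with purities $t_1,t_2$, the supremum of $\theta$ over all size ratios is $1-\min\{t_1,t_2\}$.*

Thus $n_1\ge2(1-\min\{t_1,t_2\})$ is the optimal replacement for (1) when the sizes are not used. It still requires the current NMI to be large. The next result shows that a method which aggregates two clusters at a time can be trapped when it is small.

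**Proposition 2.5 (Pairwise Traps).** *For every rational $t\in(1/2,1)$ and every $\delta>0$, there is an instance with balanced classes and all purities equal to $t$ such that $n(\Omega)<\delta$, aggregating any two clusters strictly lowers the NMI, and $n(\Omega^\dagger)>t-\delta$.*

The second inequality in (2) offers a way out. It involves the NMI after aggregation, and $n(\Omega^\dagger)$ can be bounded from below however fragmented $\Omega$ is.

**Definition 2.6 (Admissible Purity).** A level $t\in(1/2,1]$ is *admissible* for $C$ if at least one of the following holds:

$$
t\,\mathbb H(C)\ge F_K(t)+\varepsilon\log K, \tag{A}
$$

$$
(t^2-\varepsilon)\,\mathbb H(C)\ge\varepsilon(2t-1)\log(K-1)+t\,h(t). \tag{B}
$$

Admissibility depends only on the number of classes and their entropy.

**Theorem 2.7 (Guarantee for Full Aggregation).** *Let $t$ be admissible, and let $\Omega$ be $t$-pure with outlier rate $\bar\varepsilon$.*

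*(i) The full aggregation maximizes the NMI among all consistent aggregations of $\Omega$. In particular, $n(\Omega^\dagger)\ge n(\Omega)$.*

*(ii) Every aggregation $\Omega'$ of $\Omega$, consistent or not, satisfies*

$$
n(\Omega^\dagger)\ge n(\Omega')-\frac{4\bar\varepsilon\log2}{\mathbb H(C)}.
$$

Unlike (1), this theorem asks that all clusters be pure enough. In return, it assumes nothing about their number, their sizes or the current NMI.

To describe its sharpness, let $t_K$ be the unique root in $(1/2,1)$ of

$$
(2t-1)\log K=h(t)+(1-t)\log(K-1). \tag{3}
$$

**Theorem 2.8 (Critical Purity).** *Let $t\in(1/2,1)$.*

*(i) For $K\ge3$, the inequality $n(\Omega^\dagger)\ge n(\Omega)$ holds for all $t$-pure instances with $K$ balanced classes if and only if $t\ge t_K$. For balanced classes this condition is equivalent to (A), and*

$$
t_K=\frac23+\frac{h(1/3)}{3\log K}+O\Big(\frac1{\log^2K}\Big).
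$$

*(ii) For $K\ge5$, the infimum of $n(\Omega^\dagger)/n(\Omega)$ over these instances equals*

$$
\min\Big\{1,\ \frac{\log K-F_K(t)}{\log K-h(t)}\Big(1+\frac{\log(K-1)}{2\log K}\Big)\Big\},
$$

*which tends to $\min\{1,3t/2\}$ as $K\to\infty$.*

*(iii) Let $t>2/3$ be rational, and put $\eta(t)=(1-t)(2t-1)/(t^2+t-1)$. There are $t$-pure instances with $K\to\infty$ such that*

$$
\mathbb H(C)=\eta(t)\log K+h(t)+o(1)\qquad\text{and}\qquad n(\Omega^\dagger)<n(\Omega).
$$

*(iv) There is $\kappa=\kappa(t)>0$ such that, for infinitely many $K$, some $t$-pure instance with $K$ balanced classes has an aggregation $\Omega'$ with $n(\Omega')\ge n(\Omega^\dagger)+\kappa/\log K$.*

For fixed $t>2/3$, condition (B) reads $\mathbb H(C)\ge\eta(t)\log K+O(1)$. Part (iii) therefore shows that it is sharp up to the additive constant. Part (iv) shows that the order $1/\log K$ in Theorem 2.7(ii) cannot be improved.

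### 2.3 Certified Aggregation and Splitting

We now use Theorem 2.7 on an arbitrary initial clustering. The outline of testing, splitting and aggregating is that of A3S. We replace its geometric purity test by a statistical one, and we aggregate in a single step.

The inputs are a clustering $\Omega$ with $k$ clusters, an admissible level $t$, a margin $\gamma>0$ with $t+2\gamma\le1$, and a failure probability $\delta\in(0,1)$. Put $m=\lceil\log(3k/\delta)/(2\gamma^2)\rceil$. All sampling is uniform and with replacement.

**Representative Selection.** In each cluster $w$, draw $m$ samples and run the majority vote of Boyer and Moore (1991). It uses at most $m$ same-class queries and returns a drawn sample $x_w$. If one class holds a strict majority of the draws, then $x_w$ belongs to that class.

**Purity Test.** Query $x_w$ against $m$ fresh samples of $w$. If at least $(t+\gamma)m$ answers are must-link, keep $w$ with representative $x_w$. Otherwise split $w$ into singletons, each its own representative.

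**Clustering Update.** Sort the representatives into classes by comparing each with one member of every class found so far, as in Basu et al. (2004). Aggregate all clusters whose representatives share a class, and call the result $\widehat\Omega$.

**Theorem 2.9 (Guarantee for the Algorithm).** *Let $N_{\mathrm{low}}$ be the number of samples in clusters of $\Omega$ with purity below $t+2\gamma$. With probability at least $1-\delta$, the algorithm makes at most $2km+K(k+N_{\mathrm{low}})$ queries and*

$$
n(\widehat\Omega)\ge n(\Omega),\qquad n(\widehat\Omega)\ge\max_{\Omega'}n(\Omega')-\frac{4(1-t)\log2}{\mathbb H(C)},
$$

*where $\Omega'$ ranges over all aggregations of $\Omega$.*

**Discussion.** The only prior knowledge needed is an admissible level. For example, $t=0.8$ satisfies (A) for any $K\ge3$ balanced classes. If $\Omega$ is $(t+2\gamma)$-pure, the query bound does not depend on $N$. The oracle is assumed to answer correctly.

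## 3. Numerical Comparison

This section evaluates the formulas above. We report no experiments on data.

**Two Clusters.** Table 1 lists the value of $n_1$ that guarantees $n_2\ge n_1$. A dash means that no guarantee is available.

| $(t_1,t_2)$ | Deng et al. (2024) | Theorem 2.4, any sizes | Theorem 2.4, equal sizes |
|---|---|---|---|
| $(1,1)$ | 0.117 | 0 | 0 |
| $(0.9,0.9)$ | 0.317 | 0.2 | 0.2 |
| $(0.7,1)$ | 0.717 | 0.6 | 0.338 |
| $(0.6,0.6)$ | – | 0.8 | 0.8 |
| $(0.4,1)$ | – | – | 0.792 |

*Table 1. NMI thresholds, rounded to three decimals.*

**Full Aggregation.** Table 2 lists the critical purity. For balanced classes, the level $0.7$ used by A3S is sufficient exactly when $K\ge447$.

| $K$ | 3 | 10 | 100 | 1000 | $\to\infty$ |
|---|---|---|---|---|---|
| $t_K$ | 0.795 | 0.745 | 0.710 | 0.696 | $2/3$ |

*Table 2. Roots of (3), rounded to three decimals.*

Higher purity allows strongly unbalanced classes. By (B), the level $0.9$ is admissible whenever $\mathbb H(C)\ge0.113\log K+0.413$. For 100 balanced classes and an outlier rate of $2.5\%$, the gap in Theorem 2.7(ii) is below $0.016$.

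## 4. Related Work

**Aggregation and Splitting with Queries.** The closest work is Deng et al. (2024), from which we take the problem and the comparison of lost information with lost entropy. COBRA (Van Craenendonck et al., 2017) aggregates an over-clustering by querying representatives. Awasthi et al. (2017) analyze local split and merge requests under separability assumptions. Mazumdar and Saha (2017) and Teo et al. (2026) study the query cost of recovering a clustering from noisy pairwise answers.

**Monotonicity of Clustering Scores.** Gösgens et al. (2021) prove that the NMI increases under perfect merges and perfect splits. This covers purity $1$ and the splitting step in Theorem 2.9. Tiffeau-Mayer (2026) proves that homogeneity and parsimony scores move in opposite directions under refinement. Our results determine when the net effect on the NMI is favorable for impure clusters.

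**Information Inequalities.** The information lost in an aggregation is a weighted Jensen–Shannon divergence (Slonim and Tishby, 1999). Bounds on this divergence by total variation are due to Lin (1991), Briët and Harremoës (2009), and Audenaert (2014). For two clusters, the inequality $\Delta I\le(1-t_{\min})\Delta h$ of Appendix A.2 also follows from Audenaert's Theorem 9, whose extremal example likewise uses disjoint outliers. We do not claim that inequality as new. Lemma A.2 adapts the standard proof of Fano's inequality, and Proposition 2.5 uses the polynomial set systems of Nisan and Wigderson (1994).

## 5. Conclusion

We determined the exact NMI threshold for aggregating clusters with a common dominant class. Aggregating all such clusters at once needs no hypothesis on the NMI above a critical purity, which tends to $2/3$ for balanced classes, and the result is then nearly optimal. We have not determined the critical purity for $K=2$, where $t\ge t_2$ is only shown to be sufficient, or the worst-case ratio below the threshold for $K\le4$.

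## A. Proofs

### A.1 Preliminaries

We describe instances by rational contingency tables. Multiplying by a common denominator turns such a table into a finite dataset with the same entropies.

The function $\Phi$ is continuous, nonnegative and homogeneous of degree one. It vanishes when at most one argument is positive. It is nondecreasing in each argument, because $\partial\Phi/\partial a_i=\log(\sum_la_l/a_i)\ge0$. We also use $\Phi(a,b)\le(a+b)\log2$, with equality when $a=b$, and

$$
\Phi(ax,b)=ax\log(1/x)+O(x)\qquad(x\to0), \tag{4}
$$

which holds uniformly for $a,b$ in compact subsets of $(0,\infty)$.

**Lemma A.1.** *Let $\Omega^\star$ be any aggregation of $\Omega$, with groups $G$. Put $\Delta h=\mathbb H(\Omega)-\mathbb H(\Omega^\star)$, $\Delta I=\mathbb I(\Omega;C)-\mathbb I(\Omega^\star;C)$, $n_1=n(\Omega)$ and $n_2=n(\Omega^\star)$. Then $\Delta I\ge0$, and*

$$
N\Delta h=\sum_G\Phi\big((|w_i|)_{i\in G}\big),\qquad N(\Delta h-\Delta I)=\sum_G\sum_{j=1}^K\Phi\big((|w_i\cap c_j|)_{i\in G}\big), \tag{5}
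$$

$$
(n_2-n_1)\,S(\Omega^\star)=n_1\Delta h-2\Delta I,\qquad(n_2-n_1)\,S(\Omega)=n_2\Delta h-2\Delta I. \tag{6}
$$

*Proof.* Since $\Omega^\star$ is a function of $\Omega$, the chain rule gives $\Delta h=\mathbb H(\Omega\mid\Omega^\star)$ and

$$
\Delta I=\mathbb I(\Omega;C\mid\Omega^\star)=\Delta h-\mathbb H(\Omega\mid\Omega^\star,C).
$$

So $\Delta I\ge0$, and writing out the two conditional entropies gives (5). For (6), combine $n_1S(\Omega)-n_2S(\Omega^\star)=2\Delta I$ with $S(\Omega)=S(\Omega^\star)+\Delta h$. ∎

Let $D$ and $Y$ take values in $\{1,\dots,K\}$. Fano's inequality (Cover and Thomas, 2006) states that $\mathbb H(Y\mid D)\le h(z)+z\log(K-1)$, where $z=\mathbb P(Y\ne D)$. We also need two bounds that do not involve $K$.

**Lemma A.2.** *For each $j$ with $q_j=\mathbb P(D=j)>0$, put $e_j=\mathbb P(Y\ne j\mid D=j)$. Suppose that $e_j\le\varepsilon\le1/2$ for all such $j$. Then*

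*(a) $\mathbb H(D\mid Y)\le\varepsilon\,\mathbb H(D)+h(\varepsilon)$;*

*(b) $\mathbb H(D\mid Y)\le\frac12\mathbb H(D)+2\,\mathbb P(Y\ne D)\log2$.*

*Proof.* Both claims are trivial if $\varepsilon=0$, so assume $\varepsilon>0$. For $s\in(0,1)$ and each $y$, the formula $Q(j\mid y)=(1-s)\mathbf 1(j=y)+sq_j$ defines a probability distribution in $j$. Nonnegativity of relative entropy gives

$$
\mathbb H(D\mid Y)\le\mathbb E\log\frac1{Q(D\mid Y)}=\sum_jq_j\Big[(1-e_j)\log\frac1{1-s+sq_j}+e_j\log\frac1{sq_j}\Big].
$$

For (a), take $s=\varepsilon$. Since $e_j\le\varepsilon\le1/2$, the bracket is at most

$$
(1-e_j)\log\frac1{1-\varepsilon}+e_j\log\frac1\varepsilon+e_j\log\frac1{q_j}\le h(\varepsilon)+\varepsilon\log\frac1{q_j}.
$$

For (b), take $s=1/2$. The quantity $\log\frac2{1+q_j}$ is at most $\log2$. It is also at most $\frac12\log\frac1{q_j}$, because $1+q_j\ge2\sqrt{q_j}$. Split its coefficient as $1-e_j=e_j+(1-2e_j)$, and apply the first bound to the first part and the second bound to the second. The bracket is then at most

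$$
e_j\log2+\frac{1-2e_j}2\log\frac1{q_j}+e_j\log\frac2{q_j}=\frac12\log\frac1{q_j}+2e_j\log2.
$$

Averaging with the weights $q_j$ proves both claims. ∎

### A.2 Proof of Theorem 2.4

**Part (i).** Monotonicity and homogeneity give $\Phi((t_i|w_i|)_{i\in G})\ge t_{\min}\Phi((|w_i|)_{i\in G})$ for each $G\in\mathcal G$. Hence $\theta\le1-t_{\min}$.

In the second identity of (5), keep only the term of the dominant class of each group. The discarded terms are nonnegative, so $\Delta h-\Delta I\ge(1-\theta)\Delta h$. That is,

$$
\Delta I\le\theta\,\Delta h\le(1-t_{\min})\,\Delta h. \tag{7}
$$

Substituting into (6) gives (2).

Say that the aggregation has *disjoint outliers* if, within each group, every non-dominant class meets at most one cluster. In that case all discarded terms vanish. Then $\Delta I=\theta\Delta h$, and both inequalities in (2) are equalities.

**Part (ii).** Scale the prescribed sizes so that all $|w_i|$ and $t_i|w_i|$ are integers at least $2$. Give each group its own dominant class, and put every outlier in a class of its own. This realizes the prescribed data with disjoint outliers.

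Fix a rational $u\in[0,1/2]$. Add two new clusters, which are not aggregated, and two new classes, with contingency table

$$
B\begin{pmatrix}1-u&u\\u&1-u\end{pmatrix}.
$$

This changes neither $\theta$ nor the equality in (2). As $B\to\infty$, the full table keeps its dimensions and the new block carries almost all the mass. By continuity, $n_1\to1-h(u)/\log2$. These limits are dense in $[0,1]$. Whenever $n_1<2\theta$, equality in (2) gives $n_2<n_1$.

**Part (iii).** Let $t_1\le t_2$ and $x=|w_1|/|w_2|$. By (4),

$$
\theta=1-\frac{\Phi(t_1x,t_2)}{\Phi(x,1)}\to1-t_1\qquad(x\to0).
$$

Part (i) gives the matching upper bound. ∎

### A.3 Proof of Proposition 2.5

**Construction.** Fix an integer $a\ge2$ with $4/(4+a)<\min\{\delta,\varepsilon\}$. Let $p>a$ be a prime, which will tend to infinity, and put $K=p^2+1$. For each class $c_i$, identify the other $p^2$ classes with the points of $\mathbb F_p^2$.

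For each $i$ and each polynomial $f$ over $\mathbb F_p$ of degree less than $a$, create a cluster $w_{i,f}$ of unit mass. It has mass $t$ in $c_i$ and mass $\varepsilon/p$ in each of the $p$ classes on the graph of $f$. Every point lies on $p^{a-1}$ graphs. Each class therefore has mass $tp^a+p^2\cdot p^{a-1}\varepsilon/p=p^a$, so the classes are balanced.

**The two NMI values.** Since $\mathbb H(\Omega)=\log K+a\log p$,

$$
n(\Omega)\le\frac{2\log K}{2\log K+a\log p}\to\frac4{4+a}.
$$

Thus $n(\Omega)<\min\{\delta,\varepsilon\}$ for large $p$. The full aggregation has $K$ clusters of equal size. Each has purity $t$, with its outliers spread evenly over the other classes. Hence $n(\Omega^\dagger)=1-F_K(t)/\log K\to t$.

**Aggregating two clusters.** Let $P$ and $Q$ be the class distributions of two distinct clusters. By (5),

$$
\frac{\Delta I}{\Delta h}=1-\frac{\sum_j\Phi(P_j,Q_j)}{2\log2}.
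$$

If the dominant classes agree, the two graphs share fewer than $a$ points. The sum is then at most $2(t+\varepsilon a/p)\log2$, so $\Delta I/\Delta h\ge\varepsilon(1-a/p)$.

If the dominant classes differ, these two classes contribute at most $2\Phi(t,\varepsilon/p)=o(1)$ to the sum. The remaining classes contribute at most $2\varepsilon\log2$. So $\Delta I/\Delta h\ge t-o(1)$.

For large $p$, every pair therefore satisfies $2\Delta I/\Delta h>\varepsilon>n(\Omega)$. By (6), aggregating it strictly lowers the NMI. ∎

### A.4 Proof of Theorem 2.7

Let $Y$ be the class index of a uniformly random sample, and let $D$ be the index of the dominant class of its cluster. Then $D$ induces the partition $\Omega^\dagger$. Put $I^\dagger=\mathbb I(D;Y)$ and $S^\dagger=\mathbb H(D)+\mathbb H(C)$.

Each event $\{D=j\}$ is a union of clusters dominated by $c_j$. Hence $\mathbb P(Y\ne j\mid D=j)\le\varepsilon$, and $\mathbb P(Y\ne D)=\bar\varepsilon\le\varepsilon<1/2$. Fano's inequality and Lemma A.2(a) give, respectively,

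$$
I^\dagger\ge\mathbb H(C)-F_K(t),\qquad t\,\mathbb H(D)\le I^\dagger+h(t). \tag{8}
$$

**Part (i).** We first show that $n(\Omega^\dagger)\ge2\varepsilon$, that is, $I^\dagger\ge\varepsilon S^\dagger$. Under (A), the first bound in (8) and $\mathbb H(D)\le\log K$ give

$$
I^\dagger\ge\mathbb H(C)-F_K(t)\ge\varepsilon\big(\mathbb H(C)+\log K\big)\ge\varepsilon S^\dagger.
$$

Under (B), apply the second bound in (8) and then the first, noting that $t-\varepsilon=2t-1>0$:

$$
\begin{aligned}
t\,(I^\dagger-\varepsilon S^\dagger)&\ge(t-\varepsilon)I^\dagger-\varepsilon h(t)-t\varepsilon\,\mathbb H(C)\\
&\ge(t-\varepsilon-t\varepsilon)\,\mathbb H(C)-(t-\varepsilon)F_K(t)-\varepsilon h(t)\\
&=(t^2-\varepsilon)\,\mathbb H(C)-\varepsilon(2t-1)\log(K-1)-t\,h(t)\ \ge\ 0.
\end{aligned}
$$

Now let $\Omega^\star\ne\Omega^\dagger$ be a consistent aggregation of $\Omega$. Since $t>1/2$, each of its clusters inherits the dominant class of its parts. So $\Omega^\star$ is $t$-pure and its full aggregation is $\Omega^\dagger$. Apply Theorem 2.4(i) to the step from $\Omega^\star$ to $\Omega^\dagger$. We have $n(\Omega^\dagger)\ge2\varepsilon\ge2\theta$, and therefore $n(\Omega^\dagger)\ge n(\Omega^\star)$.

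**Part (ii).** Let $\Omega''$ be the partition induced by the pair $(\Omega',D)$. It is a consistent aggregation of $\Omega$, so $n(\Omega'')\le n(\Omega^\dagger)$ by part (i). Moreover, $\Omega'$ is an aggregation of $\Omega''$, and for this step

$$
\Delta h=\mathbb H(D\mid\Omega'),\qquad\Delta I=\mathbb H(D\mid\Omega')-\mathbb H(D\mid Y,\Omega').
$$

Inside any cluster of $\Omega'$, the event $\{D=j\}$ is still a union of clusters of $\Omega$ dominated by $c_j$. Lemma A.2(b) therefore applies conditionally on each cluster of $\Omega'$. Averaging gives

$$
\mathbb H(D\mid Y,\Omega')\le\tfrac12\Delta h+2\bar\varepsilon\log2,
$$

so $\Delta h-2\Delta I\le4\bar\varepsilon\log2$. By (6) and $n(\Omega'')\le1$,

$$
\big(n(\Omega')-n(\Omega'')\big)\,S(\Omega')=n(\Omega'')\Delta h-2\Delta I\le4\bar\varepsilon\log2.
$$

Since $S(\Omega')\ge\mathbb H(C)$, the claim follows. ∎

### A.5 Proof of Theorem 2.8

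We keep the notation of Appendix A.4 and put $L=\log K$ and $d=L-F_K(t)$. The number $d$ is the relative entropy between the Bernoulli distributions with parameters $t$ and $1/K$, so $d>0$.

**Part (i).** The function $g(t)=(2t-1)L-F_K(t)=d-2\varepsilon L$ is strictly increasing on $[1/2,1]$, with $g(1/2)<0<g(1)$. So $t_K$ is well defined. For balanced classes, (A) reads $g(t)\ge0$, which means $t\ge t_K$. Sufficiency now follows from Theorem 2.7.

For necessity, let $t<t_K$. By increasing $t$ slightly we may assume that it is rational. For every ordered pair $i\ne j$, create a cluster $w_{ij}$ with mass $t$ in $c_i$ and mass $\varepsilon$ in $c_j$. Every class has mass $K-1$, and

$$
n(\Omega)=\frac{2\,(L-h(t))}{2L+\log(K-1)},\qquad n(\Omega^\dagger)=\frac dL. \tag{9}
$$

The full aggregation has disjoint outliers, $\theta=\varepsilon$, and $\Delta h=\log(K-1)>0$. Since $g(t)<0$, we have $n(\Omega^\dagger)<2\varepsilon$. Equality in (2) gives $n(\Omega^\dagger)<n(\Omega)$.

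Finally, (3) can be rewritten as

$$
(3t_K-2)\,L=h(t_K)+(1-t_K)\log(1-1/K).
$$

The right side is bounded, so $t_K=2/3+O(1/L)$. Substituting this back gives the stated expansion.

**Part (ii).** Consider the step from $\Omega$ to $\Omega^\dagger$. We first show that

$$
\Delta I\le\varepsilon\log(K-1). \tag{10}
$$

By concavity, $h(z)\ge z\,h(\varepsilon)/\varepsilon$ on $[0,\varepsilon]$. Therefore

$$
\mathbb H(C\mid\Omega)\ge\sum_i\frac{|w_i|}N\,h(1-t_i)\ge\bar\varepsilon\,\frac{h(\varepsilon)}\varepsilon.
$$

Together with Fano's inequality, this gives $\Delta I=\mathbb H(C\mid D)-\mathbb H(C\mid\Omega)\le\psi(\bar\varepsilon)$, where

$$
\psi(z)=h(z)+z\log(K-1)-z\,\frac{h(\varepsilon)}\varepsilon.
$$

The function $\psi$ is concave. Since $\log(1-\varepsilon)\ge-2\varepsilon\log2$ for $\varepsilon\le1/2$, and $K\ge5$,

$$
\psi'(\varepsilon)=\log(K-1)+\frac{\log(1-\varepsilon)}\varepsilon\ge\log4-2\log2=0.
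$$

So $\psi$ is nondecreasing on $[0,\varepsilon]$, and $\psi(\bar\varepsilon)\le\psi(\varepsilon)=\varepsilon\log(K-1)$. This proves (10).

Next, (7) gives $\Delta h\ge\Delta I/\varepsilon$, (8) gives $I^\dagger\ge d$, and $S^\dagger\le2L$. In particular $n(\Omega)>0$, and

$$
\frac{n(\Omega^\dagger)}{n(\Omega)}=\frac{1+\Delta h/S^\dagger}{1+\Delta I/I^\dagger}\ge\frac{1+\Delta I/(2\varepsilon L)}{1+\Delta I/d}.
$$

The right side is a monotone function of $\Delta I$. Its minimum over $[0,\varepsilon\log(K-1)]$ is therefore attained at an endpoint. Since $d+\varepsilon\log(K-1)=L-h(t)$, the endpoint values are the two terms in the statement.

The first term is attained by $\Omega=C$. For rational $t$, the second is attained by the instance in (9). For irrational $t$, use that instance with rational purities decreasing to $t$.

**Part (iii).** Put $\alpha=\varepsilon^2/(t^2-\varepsilon)$. Since $t^2-\varepsilon-\varepsilon^2=3t-2>0$, we have $0<\alpha<1$. Also $t\alpha+\varepsilon=\eta(t)$.

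For an integer $J\ge2$, put $M=\lfloor J^\alpha\rfloor$ and take $K=M+J$ classes $a_1,\dots,a_M,b_1,\dots,b_J$. For every pair $(i,j)$, create a cluster with mass $t$ in $a_i$ and mass $\varepsilon$ in $b_j$. Then

$$
\mathbb H(C)=h(t)+t\log M+\varepsilon\log J,\qquad\mathbb H(D)=\log M,\qquad I^\dagger=t\log M.
$$

As $J\to\infty$, we have $\log K=\log J+o(1)$ and $\log M=\alpha\log J+o(1)$. This gives the stated value of $\mathbb H(C)$. Furthermore,

$$
I^\dagger-\varepsilon S^\dagger=(t^2-\varepsilon)\log M-\varepsilon^2\log J-\varepsilon h(t)\le-\varepsilon h(t)<0.
$$

So $n(\Omega^\dagger)<2\varepsilon$. The full aggregation has disjoint outliers, $\theta=\varepsilon$, and $\Delta h=\log J>0$. Equality in (2) gives $n(\Omega^\dagger)<n(\Omega)$.

**Part (iv).** Fix an integer $r\ge2$ with $r/(r+1)\ge t$. For a rational $x\in(0,1)$, put $y=(1-x)/r$. A *block* consists of classes $c_0,\dots,c_r$ of unit mass and clusters $v_0,\dots,v_r$. The cluster $v_0$ consists of mass $x$ from $c_0$. For $i\ge1$, the cluster $v_i$ consists of all of $c_i$ and mass $y$ from $c_0$.

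Take $B$ disjoint blocks, so that $K=B(r+1)$. The clustering is $t$-pure and its dominant classes are distinct, so $\Omega^\dagger=\Omega$. Let $\Omega'$ aggregate $v_0$ with $v_1$ in every block. By (5),

$$
\Delta h=\frac{\Phi(x,1+y)}{r+1},\qquad\Delta h-\Delta I=\frac{\Phi(x,y)}{r+1}.
$$

Neither quantity depends on $B$. By (4), their ratio tends to $1$ as $x\to0$, so we can fix $x$ with $\Delta I\le\Delta h/4$.

As $B\to\infty$, each of $\mathbb I(\Omega;C)$, $\mathbb H(\Omega)$ and $\mathbb H(C)$ equals $\log B+O(1)$. Hence $n(\Omega)\ge3/4$ for large $B$. Since $S(\Omega')\le2\log K$, identity (6) gives

$$
n(\Omega')-n(\Omega^\dagger)\ge\frac{\Delta h}{8\log K}.
$$

The claim holds with $\kappa=\Delta h/8$. ∎

### A.6 Proof of Theorem 2.9

Hoeffding's inequality (Hoeffding, 1963) states that the mean of $m$ independent Bernoulli variables exceeds its expectation by at least $\gamma$ with probability at most $e^{-2m\gamma^2}$. The same bound holds for the lower tail. By the choice of $m$, this probability is at most $\delta/(3k)$.

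**The good event.** For a cluster $w$, consider two kinds of failure.

1. The purity of $w$ is at least $t+2\gamma$, but its dominant class does not hold a strict majority of the first $m$ draws. Since $t>1/2$, this has probability at most $\delta/(3k)$.
2. The observed must-link rate differs by more than $\gamma$ from the fraction of $w$ in the class of $x_w$. Conditionally on $x_w$, this has probability at most $2\delta/(3k)$.

With probability at least $1-\delta$, no failure occurs in any cluster. We assume this from now on. Every kept cluster then has at least a fraction $t>1/2$ of its samples in the class of its representative, which is therefore its dominant class. Also, every cluster with purity at least $t+2\gamma$ is kept.

**Query count.** The first two steps use at most $2km$ queries. There are at most $k+N_{\mathrm{low}}$ representatives, and sorting each takes at most $K$ queries.

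**Quality.** Obtain $\Omega_1$ from $\Omega$ by replacing every rejected cluster with its nonempty intersections with the classes. Then $\Omega_1$ is $t$-pure, and $\widehat\Omega$ is its full aggregation.

The clustering $\Omega$ is an aggregation of $\Omega_1$ in which each class meets at most one cluster of each group. For this step, (5) gives $\Delta I=\Delta h$. By (6),

$$
\big(n(\Omega)-n(\Omega_1)\big)\,S(\Omega)=\big(n(\Omega_1)-2\big)\,\Delta h\le0.
$$

Theorem 2.7(i) now gives $n(\widehat\Omega)\ge n(\Omega_1)\ge n(\Omega)$. Finally, every aggregation of $\Omega$ is an aggregation of $\Omega_1$, and the outlier rate of $\Omega_1$ is at most $1-t$. Theorem 2.7(ii), applied to $\Omega_1$, gives the second bound. ∎
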